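# Looser Polytopes, Better Parsers: The Limiting Error of Max-Margin Learning with Outer Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

LP relaxations are used in max-margin learning to save time, and existing risk bounds charge them a loss of accuracy. This paper asks how the relaxation affects the error that remains when data and features are unlimited. We show that, for dependency parsing, relaxing reduces this error in the worst case. Suppose that each word departs from the Bayes tree with probability at most $\rho$. The worst-case excess error per word is then $\Theta(\rho)$ when training over projective trees, $\Theta(\rho^2)$ over all trees, and $\Theta(\rho^3)$ over the single-commodity flow relaxation. For the carved polytope of Martins, Smith and Xing, which relaxes a fraction $\eta$ of the training steps, it is $\Theta(\rho^3/(\rho+\eta))$. Our analysis rests on couplings between the gold output and a point of the outer polytope.

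## 1. Introduction

Max-margin methods for structured classification (Taskar et al., 2004; Tsochantaridis et al., 2004) repeatedly optimize a linear function over the convex hull $\mathcal Z$ of the outputs. When this is expensive, $\mathcal Z$ is replaced by an outer polytope $\bar{\mathcal Z}$. Kulesza and Pereira (2007) and Finley and Joachims (2008) gave guarantees for such learners, and Meshi et al. (2016) explained why their LP solutions are often integral.

Martins et al. (2009a) compared relaxed learning directly with exact learning. Their algorithm relaxes each training step with probability $\eta$, which amounts to training over the *carved polytope* $\tilde{\mathcal Z}_\eta\triangleq(1-\eta)\mathcal Z+\eta\bar{\mathcal Z}$. They applied it to dependency parsing with a single-commodity flow relaxation. In their account $\eta$ trades accuracy for speed, and their risk bound has a penalty that grows with $\eta$.

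Yet exact max-margin learning need not reach the Bayes predictor, even with infinite data and unrestricted scores. We therefore ask: *how far from optimal is the parser that the carved learner converges to, and how does this depend on $\eta$?*

The closest work concerns when exact learning is consistent. For multiclass problems it suffices that one label has probability above $1/2$ (Liu, 2007). Nowak-Vila et al. (2022) extended this to all metric losses and showed that consistency usually fails otherwise. Fei and Luo (2026) give further counterexamples. For parsing, the sufficient condition requires one *whole tree* to hold a majority, which a per-word noise level $\rho$ guarantees only for sentences shorter than $1/(2\rho)$.

Other work changes the loss to obtain consistency (Nowak-Vila et al., 2020; Franc et al., 2022) or quantifies the inconsistency of quadratic surrogates (Struminsky et al., 2018). Wainwright (2006) showed that approximate estimation can help by offsetting approximate prediction. The effect we study persists with exact prediction.

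Our contributions are:

- We bound the excess risk of max-margin learning over any outer polytope by a geometric quantity that can only decrease as the polytope grows.
- We determine the worst-case limiting error of the carved parser up to a constant factor, uniformly in $\eta$ (Tab. 1). The lower bounds hold for every minimizer of the hinge risk.
- We show that on sentences of $n$ words, exact training over all trees stays consistent up to noise $\Theta(n^{-1/2})$, while relaxed training tolerates noise $\Omega(n^{-1/3})$.

*Table 1.* Worst-case excess error per word on long sentences. The polytopes grow from top to bottom. The last row is the known multiclass result.

| Training polytope | Excess error | Statement |
|---|---|---|
| Projective trees, $\mathcal P$ | $\Theta(\rho)$ | Cor. 3, Prop. 8 |
| All trees, $\mathcal Z$ | $\Theta(\rho^2)$ | Props. 6–7 |
| Carved polytope, $\tilde{\mathcal Z}_\eta$ | $\Theta(\rho^3/(\rho+\eta))$ | Props. 6–7 |
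| Flow relaxation, $\bar{\mathcal Z}$ | $\Theta(\rho^3)$ | Props. 6–7 |
| Independent heads, $\Delta$ | $0$ | Cor. 3 |

Sec. 2 sets up the problem, and Sec. 3 proves the general bound. Sec. 4 applies it to parsing, Sec. 5 gives the lower bounds, and Sec. 6 concludes.

## 2. Structured Classification and Noise

Fix an input with $n$ positions. An output $z\in\mathcal Y$ chooses one part $z_v$ at each position $v$, and we identify it with its indicator vector. Let $\Delta$ be the set of vectors $u$ that place a probability distribution on the parts of each position, and write $u(a)$ for the mass of part $a$. The Hamming loss extends to $u\in\Delta$ as
$$\ell(u,z)\triangleq n-\langle u,z\rangle=\tfrac12\|u-z\|_1 .$$

The gold output $z$ is random, with mean $\mu$. We call its distribution **$\rho$-noisy**, for $0<\rho<1/2$, if some $y\in\mathcal Y$ satisfies $\mu(y_v)\ge1-\rho$ for all $v$. The positions may be dependent in any way.

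The risk $L(u)\triangleq\mathbb E\,\ell(u,z)$ is then minimized at $y$, with value $L^*=\ell(\mu,y)\le\rho n$. The **excess risk** $\mathcal E(u)\triangleq L(u)-L^*$ satisfies
$$(1-2\rho)\,\ell(u,y)\le\mathcal E(u)\le\ell(u,y).\tag{1}$$

Given a polytope $\mathcal K$ with $\mathcal Y\subseteq\mathcal K\subseteq\Delta$, the **hinge risk** of a score vector $\theta$ is
$$R_{\mathcal K}(\theta)\triangleq\mathbb E\max_{u\in\mathcal K}\big[\langle\theta,u-z\rangle+\ell(u,z)\big].\tag{2}$$
It is convex, piecewise linear and nonnegative, so it attains its minimum $R^*_{\mathcal K}$. Since $R_{\tilde{\mathcal Z}_\eta}=(1-\eta)R_{\mathcal Z}+\eta R_{\bar{\mathcal Z}}$, the carved case is the unregularized population form of objective (13) of Martins et al. (2009a).

A **prediction** is any $\hat y\in\arg\max_{y'\in\mathcal Y}\langle\theta,y'\rangle$. The **bias** $B_{\mathcal K}(n,\rho)$ is the supremum of $\mathcal E(\hat y)$ over all $\rho$-noisy distributions, minimizers $\theta$ of (2), and predictions $\hat y$.

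Working with one input loses nothing. Our upper bounds can be averaged over inputs, and our lower bounds are realized by a linear model with one indicator feature per part.

## 3. Learning with Outer Polytopes

### 3.1. Couplings

Define the **overlap** of $u\in\Delta$ with $z\in\mathcal Y$ as $O(u,z)\triangleq\langle u-y,z-y\rangle$. Position $v$ contributes nothing if $z_v=y_v$. Otherwise it contributes $1-u(y_v)+u(z_v)$, which lies between $0$ and $2(1-u(y_v))$. Expanding the inner product gives
$$\ell(u,z)=\ell(u,y)+\ell(y,z)-O(u,z).\tag{3}$$

A **coupling** in $\mathcal K$ assigns a point $u_z\in\mathcal K$ to each $z$ of positive probability. For $\nu\in\mathcal K$, let
$$\Omega_{\mathcal K}(\nu)\triangleq\min\{\mathbb E\,O(u_z,z)\;:\;u_z\in\mathcal K,\ \mathbb Eu_z=\nu\}.$$
The next lemma adapts the transport formula of Nowak-Vila et al. (2022) to factored scores and outer polytopes.

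**Lemma 1** *We have $R^*_{\mathcal K}=2L^*-\Omega_{\mathcal K}(\mu)$. For all $\theta$ and all $\nu\in\mathcal K$,*
$$R_{\mathcal K}(\theta)-R^*_{\mathcal K}\ge\langle\theta,\nu-\mu\rangle+\ell(\nu,y)-L^*+\Omega_{\mathcal K}(\mu)-\Omega_{\mathcal K}(\nu).\tag{4}$$
*If $\theta$ is a minimizer, there is a coupling with mean $\mu$ in which every $u_z$ attains the maximum in (2).*

*Proof:* By (3), $R_{\mathcal K}(\theta)$ is the maximum over all couplings of
$$\langle\theta,\mathbb Eu_z-\mu\rangle+\ell(\mathbb Eu_z,y)+L^*-\mathbb E\,O(u_z,z).$$
Here $\theta$ is a Lagrange multiplier for the constraint $\mathbb Eu_z=\mu$, which $u_z=z$ satisfies. LP duality gives the first claim, and complementary slackness gives the last. Substituting an optimal coupling with mean $\nu$ gives (4). □

### 3.2. Risk Bounds

For $t\ge1$, let $\mu_t\triangleq y+t(\mu-y)$. This is the mean with its noise amplified $t$ times.

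**Proposition 2** *Let $t>1$ and $\mu_t\in\mathcal K$. If $\hat u\in\mathcal K$ satisfies $\langle\theta,\hat u-y\rangle\ge0$, then*
$$(t-1)\,\mathcal E(\hat u)\le t\,\big(R_{\mathcal K}(\theta)-R_{\mathcal K}^*\big)+\Omega_{\mathcal K}(\mu_t).\tag{5}$$

*Proof:* Let $(b_z)$ attain $\Omega_{\mathcal K}(\mu_t)$, and put $u_z=(1-1/t)\hat u+b_z/t$. Then $\mathbb Eu_z-\mu=(1-1/t)(\hat u-y)$ has nonnegative score. By (2) and (3),
$$\begin{aligned}tR_{\mathcal K}(\theta)&\ge(t-1)L(\hat u)+\ell(\mu_t,y)+L^*-\Omega_{\mathcal K}(\mu_t)\\&=(t-1)\mathcal E(\hat u)+2tL^*-\Omega_{\mathcal K}(\mu_t),\end{aligned}$$
since $\ell(\mu_t,y)=tL^*$. Finally, $2L^*\ge R^*_{\mathcal K}$ by Lemma 1. □

Enlarging $\mathcal K$ can only decrease the last term of (5). We also record two standard facts, the second due to Liu (2007).

**Corollary 3** *Every $\mathcal K$ satisfies $B_{\mathcal K}(n,\rho)\le\rho n$. Moreover, $B_\Delta(n,\rho)=0$.*

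*Proof:* Taking $u=\hat y$ in (2) at a minimizer gives $L(\hat y)\le R^*_{\mathcal K}\le2L^*$.

For $\Delta$, take $t=(1-\rho)/\rho$. Give each part $a\ne y_v$ of position $v$ the mass $t\mu(a)\mathbb I(z_v=y_v)/\mu(y_v)$, and give the rest to $y_v$. This coupling has mean $\mu_t$ and no overlap, so (5) gives $\mathcal E(\hat y)=0$. □

## 4. Dependency Parsing

The positions are now the words $1,\dots,n$, and the parts of word $v$ are the arcs $(h,v)$ with $0\le h\le n$ and $h\neq v$. A **tree** is a spanning arborescence rooted at $0$. It is **projective** if no two of its arcs cross.

Let $\mathcal Z$ and $\mathcal P$ be the convex hulls of all trees and of the projective trees. Write $\delta(S)$ for the arcs entering a nonempty set $S$ of words. Edmonds (1967) showed that
$$\mathcal Z=\{u\in\Delta: u(\delta(S))\ge1\text{ for all }S\}.$$

A **flow** is a nonnegative vector $\phi$ on the arcs with net inflow $1/n$ at every word. The relaxation of Martins et al. (2009a; 2009b) is
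$$\bar{\mathcal Z}\triangleq\{u\in\Delta:\phi\le u\text{ for some flow }\phi\}.$$
By the max-flow min-cut theorem, capacities $c\ge0$ admit a flow if and only if $c(\delta(S))\ge|S|/n$ for all $S$. Hence $\mathcal P\subseteq\mathcal Z\subseteq\tilde{\mathcal Z}_\eta\subseteq\bar{\mathcal Z}\subseteq\Delta$, and
$$u(\delta(S))\ge1-\eta\,(1-|S|/n)\qquad\text{for all }u\in\tilde{\mathcal Z}_\eta.\tag{6}$$

Unless stated otherwise, $\mathcal Y$ may be either the set of all trees or the set of projective trees. With the second choice, all rows of Tab. 1 concern the same prediction problem.

**Lemma 4** *If $t\ge1$ and $t\rho\le1/2$, then $\mu_t\in\mathcal Z$ and $\Omega_{\mathcal Z}(\mu_t)\le2t\rho^2n$.*

*Proof:* We have $\mu_t\in\Delta$, and each arc of $y$ has mass at least $1/2$. If $y$ enters $S$ at least twice, this already gives $\mu_t(\delta(S))\ge1$. If $y$ enters $S$ once, then $\mu_t(\delta(S))=1+t(\mu(\delta(S))-1)\ge1$. The constant coupling $u_z=\mu_t$ has expected overlap $t\|\mu-y\|_2^2\le2t\rho^2n$. □

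In the relaxation, most of the mass placed outside $y$ can be moved out of the way of $z$. Only the mass needed to carry a flow must stay, and we now show that little is needed.

**Lemma 5** *If $t\ge1$ and $\kappa\triangleq t\rho\le1/4$, then $\Omega_{\bar{\mathcal Z}}(\mu_t)\le6\rho\kappa\,(2\kappa n+1)$.*

*Proof:* Put $\gamma=2\kappa\le1/2$, and call the arcs outside $y$ *alternative*. Call a word *heavy* if its subtree in $y$ has more than $(1-\gamma)n$ words, and *light* otherwise. The subtrees of heavy words intersect pairwise, so they are nested and have distinct sizes. There are thus at most $\gamma n+1$ heavy words.

Define capacities $c$ equal to $\mu_t$, except that arcs of $y$ into light words get capacity $1-\gamma$. Every arc of $y$ has capacity at least $1-\gamma$. If $y$ enters $S$ at least twice, then $c(\delta(S))\ge1$. If $y$ enters $S$ only at $v$, then $S$ lies in the subtree of $v$, and there are two cases:

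- If $v$ is heavy, then $c(\delta(S))=\mu_t(\delta(S))\ge1$ by Lemma 4.
- If $v$ is light, then $c(\delta(S))\ge1-\gamma\ge|S|/n$.

Therefore a flow $\phi\le c$ exists. Choose one of minimum cost, where alternative arcs cost $1$ and arcs of $y$ cost $0$. By complementary slackness there are potentials $\pi$, with $\pi_0=0$, such that every arc $a=(h,v)$ satisfies
$$\phi(a)>0\ \Rightarrow\ \pi_v-\pi_h\ge\mathrm{cost}(a),\qquad\phi(a)<c(a)\ \Rightarrow\ \pi_v-\pi_h\le\mathrm{cost}(a).$$
Every word is reached from the root along arcs of positive flow, so $\pi\ge0$.

Consider a nonempty level set $S=\{v:\pi_v\ge\tau\}$ with $\tau>0$. No flow leaves $S$, so exactly $|S|/n$ enters it. Some arc of $y$ enters $S$, and that arc is saturated. The alternative arcs entering $S$ therefore carry at most $|S|/n-(1-\gamma)\le\gamma$.

Distinct level sets have distinct sizes, so this amount is positive for at most $\gamma n+1$ of them. Every alternative arc with positive flow enters some level set. The total flow on alternative arcs is thus at most $\gamma(\gamma n+1)$.

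For an alternative arc $a$ into $v$, put $q(a)=\mu_t(a)$ if $v$ is heavy and $q(a)=\phi(a)$ if $v$ is light. Then $\phi(a)\le q(a)\le\mu_t(a)$ and $\sum_aq(a)\le(\gamma+\kappa)(\gamma n+1)$. Define
$$b_z(a)=q(a)+\big(\mu_t(a)-q(a)\big)\frac{\mathbb I(z_v=y_v)}{\mu(y_v)},$$
and give the remaining mass at $v$ to $y_v$. Then $\mathbb Eb_z=\mu_t$.

At heavy words, $b_z$ agrees with $c$. At light words, $b_z(y_v)\ge1-\kappa/(1-\rho)\ge1-\gamma$. Hence $b_z\ge\phi$, and so $b_z\in\bar{\mathcal Z}$.

Word $v$ contributes to the overlap only when $z_v\ne y_v$, and then its alternative arcs have mass $q$. Therefore
$$\mathbb E\,O(b_z,z)\le2\rho\sum_aq(a)\le6\rho\kappa(2\kappa n+1).\qquad\square$$

From now on, $R_\eta$, $\Omega_\eta$ and $B_\eta$ refer to $\mathcal K=\tilde{\mathcal Z}_\eta$.

**Proposition 6** *Let $\rho\le1/4$ and $\eta\in[0,1]$. For every $\theta$ and every $\hat u\in\tilde{\mathcal Z}_\eta$ with $\langle\theta,\hat u-y\rangle\ge0$,*
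$$\mathcal E(\hat u)\le2\big(R_\eta(\theta)-R_\eta^*\big)+\frac{54\rho^3n}{\rho+\eta}+12\rho^2.\tag{7}$$
*Moreover, $B_\eta(n,\rho)\le72\rho^3n/(\rho+\eta)$.*

*Proof:* We apply Prop. 2 with $t=2$. If $\eta<8\rho$, Lemma 4 gives $\Omega_\eta(\mu_2)\le4\rho^2n\le36\rho^3n/(\rho+\eta)$, which proves both claims.

If $\eta\ge8\rho$, take the coupling $(b_z)$ of Lemma 5 with $t=2/\eta$. The coupling $(1-\eta)y+\eta b_z$ lies in $\tilde{\mathcal Z}_\eta$, has mean $\mu_2$, and has $\eta$ times the overlap of $b_z$. Hence
$$\Omega_\eta(\mu_2)\le\frac{48\rho^3n}{\eta}+12\rho^2\le\frac{54\rho^3n}{\rho+\eta}+12\rho^2,$$
which proves (7). In this case $\rho\le1/8$, so by (1) a tree $\hat y\ne y$ has $\mathcal E(\hat y)\ge3/4\ge4\cdot12\rho^2$. Absorbing the last term of (7) costs a factor $4/3$ and gives the bound on $B_\eta$. □

For $\eta=1$, the bound also covers the approximate decoder of Martins et al. (2009a), which solves the LP and returns the tree $\hat y$ nearest to its solution $\hat u$. Indeed, $\ell(\hat y,y)\le2\ell(\hat u,y)$, so (1) gives $\mathcal E(\hat y)\le4\mathcal E(\hat u)$.

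## 5. Lower Bounds

### 5.1. The Carved Polytope

**Proposition 7** *Let $\rho\le1/4$, $\eta\in[0,1]$ and $n\ge10^4(\rho+\eta)/\rho^4$. There is a $\rho$-noisy distribution on projective trees, with $y$ projective, such that every prediction $\hat y$ of every minimizer of $R_\eta$ has*
$$\mathcal E(\hat y)\ge10^{-5}\,\frac{\rho^3n}{\rho+\eta}.$$

We build many long alternative attachments, each of which avoids overlap with only a few gold trees. One further alternative, a reversed spine, competes with all of them for those gold trees. Its dual price then exceeds its margin, and the decoder prefers it to $y$.

*Proof:* Put
$$m=\lceil4/\rho\rceil\ge16,\qquad d=4m,\qquad s=md+1,\qquad\Lambda=2+6m\eta.$$
Then $m\le4.25/\rho$, $s\le73/\rho^2$ and $\Lambda\le26(\rho+\eta)/\rho$, so $n\ge ms\Lambda$. Let $M$ be the largest multiple of $m$ with $Ms\Lambda\le n$, and let $\epsilon_i\triangleq\eta is/n$. We have
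$$M\ge\max\Big\{m,\frac n{2s\Lambda}\Big\},\qquad Ms\le\frac n2,\qquad\epsilon_M\le\frac1{6m}.\tag{8}$$

**The distribution.** Split the first $Ms$ words into $M$ consecutive *blocks*. Block $i$ consists of $md$ *leaves* followed by the *spine word* $c_i=is$. Put $c_0=0$ and $c_{M+1}=Ms+1$. In $y$:

- the head of $c_i$ is $c_{i-1}$;
- the leaves of block $i$ have head $c_i$;
- all words after $c_{M+1}$ have head $c_{M+1}$.

To *shift* a word is to make its left neighbor its head, using its *shift arc*. To shift a block is to shift all its words. Shifting any collection of leaves and whole blocks in $y$ gives a projective tree, which we call *admissible*.

Give block $i$ the color $j(i)=i\bmod m$. Split the leaves of each block into $m$ classes of size $d$, also indexed modulo $m$. The gold tree is uniform over the following $W\triangleq m+1$ projective trees:

- For each color $j$, the tree $z^j$ leaves the blocks of color $j$ unchanged, shifts the blocks of colors $j+1,j+2,j+3$, and shifts the leaves of class $j$ in every other block.
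- The tree $z^{\rm rev}$ reverses the spine to $0\to c_{M+1}\to c_M\to\dots\to c_1$ and otherwise agrees with $y$.

Each word changes head in at most four of these trees, so the distribution is $\rho$-noisy.

**A lower bound at $\mu$.** Take any coupling in $\tilde{\mathcal Z}_\eta$ with mean $\mu$, and call its points $u^j$ and $u^{\rm rev}$. They vanish outside the support of $\mu$. Define
$$e_i(u)\triangleq1-u(c_{i-1},c_i),\qquad\beta(u)\triangleq u(0,c_{M+1}),\qquad g_i(u)\triangleq e_i(u)-\beta(u)-\epsilon_i.$$

Let $l$ be a leaf of block $i$. The only supported arcs entering $\{l,\dots,n\}$ are $(l-1,l)$, $(c_{i-1},c_i)$ and $(0,c_{M+1})$. By (6), every point $u$ of the coupling has $u(l-1,l)\ge g_i(u)$.

For $j\ne j(i)$, the tree $z^j$ shifts at least $d$ leaves of block $i$. That block therefore contributes at least $2d\,g_i(u^j)$ to $O(u^j,z^j)$.

The sum of $g_i$ over all $W$ points is $Wg_i(\mu)=4-1-W\epsilon_i$. Using $g_i\le1-\beta-\epsilon_i$ at the two points $u^{j(i)}$ and $u^{\rm rev}$, we get
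$$\sum_{j\ne j(i)}g_i(u^j)\ge1-(m-1)\epsilon_i+\beta(u^{j(i)})+\beta(u^{\rm rev}).$$
The values of $\beta$ at the $W$ points sum to $1$, and each color has $M/m$ blocks. Summing over blocks yields
$$W\Omega_\eta(\mu)\ge2d\Big[M+\frac Mm-(m-1)\sum_{i=1}^M\epsilon_i\Big].\tag{9}$$

**Some points of the carved polytope.** Choose $f_i\in[0,1]$ for each block $i$, and $x_l\in[f_i,1]$ for each of its leaves $l$. Give mass $x_l$ to the shift arc of $l$, mass $f_i+(1-f_i)\epsilon_{i-1}$ to the shift arc of $c_i$, and all remaining mass to the arcs of $y$. We claim that this point $u(f,x)$ lies in $\tilde{\mathcal Z}_\eta$.

The map $(f,x)\mapsto u(f,x)$ is affine. Rounding all coordinates at a common uniform threshold therefore reduces the claim to 0/1 vectors $(f,x)$, which describe an admissible tree $a$. In that case $u(f,x)=(1-\eta)a+\eta a'$, where $a'$ moves mass $(i-1)s/n$ from $(c_{i-1},c_i)$ to the shift arc of $c_i$ in each unshifted block $i$.

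No word of an earlier block descends from $c_i$ in $a$. The flow along $a$ thus puts at most $1-(i-1)s/n$ on $(c_{i-1},c_i)$. This flow fits under $a'$, so $a'\in\bar{\mathcal Z}$, as claimed.

**An upper bound near $\mu$.** Let $\hat y$ be any tree, and put $D=\ell(\hat y,y)$. We construct a coupling with mean
$$\nu\triangleq\mu+(\hat y-z^{\rm rev})/W.$$

Call a block *intact* if $\hat y$ agrees with $y$ on all its words. Some color $j^*$ has at most $D/m$ blocks that are not intact. Let $\chi_i=1$ if block $i$ is intact and has color $j^*$, and $\chi_i=0$ otherwise.

To $z^{j^*}$ we assign $\hat y$ with the blocks having $\chi_i=1$ shifted. This is a tree: when such a block is shifted, $c_{i-1}$ is a proper ancestor of all its words, so rehanging them as a path below $c_{i-1}$ creates no cycle.

To the other $m$ gold trees we assign points $u(f,x)$, chosen block by block. Fix block $i$, write $\epsilon=\epsilon_{i-1}$, and let $F$ solve $F+(m-F)\epsilon=3-\chi_i$. Then
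$$3-\chi_i-m\epsilon\le F\le3-\chi_i-(m-3)\epsilon.$$
Call $z^j$ *spare* if $j\notin\{j^*,j(i)\}$ and $z^j$ does not shift the whole block. There are at least $m-5$ spare trees.

1. Set $f_i=1$ at $z^{\rm rev}$, and also at $z^{j(i)}$ if $j(i)\ne j^*$. Let $r_i$ be $F$ minus the total assigned so far. By (8), $0\le r_i\le2$. Moreover, $r_i\le1-(m-3)\epsilon$, except that this bound increases by $1$ if the block has color $j^*$ and is not intact.
2. Set $f_i=r_i/2$ at two spare trees, and $f_i=0$ at all remaining trees. The values of $f_i$ now sum to $F$.
3. For each leaf $l$, start with $x_l=f_i$. Let $N_l\in\{3,4\}$ be the number of gold trees that shift $l$. The deficit $N_l-\chi_i-F$ lies in $[0,2]$. Add half of it to $x_l$ at each of two further spare trees that do not shift $l$. These exist because at most one spare tree shifts $l$.

Counting the shifts applied to $\hat y$, each of $c_1,\dots,c_M$ has been shifted with total mass $3$, and each leaf $l$ with total mass $N_l$. Hence
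$$\sum_z(u_z-y)=(\hat y-y)+\sum_j(z^j-y),$$
so the mean is $\nu$.

The overlap is at most $2D$ at $z^{j^*}$, which leaves the blocks of color $j^*$ unchanged. It equals $M$ at $z^{\rm rev}$. Over the remaining trees, the leaves of block $i$ contribute $2dr_i$, and its spine word contributes at most $6\epsilon_{i-1}\le1/m$. Therefore
$$W\Omega_\eta(\nu)\le2D+M+\frac Mm+2d\Big[M+\frac Dm-(m-3)\sum_{i=1}^M\epsilon_{i-1}\Big].\tag{10}$$

**Comparing the bounds.** Now let $\hat y$ be a prediction for $\theta$. Since $z^{\rm rev}\in\mathcal Y$, we have $\langle\theta,\nu-\mu\rangle\ge0$. Also $W(\ell(\nu,y)-L^*)=D-M-1$. By (8),
$$(m-1)\sum_i\epsilon_i-(m-3)\sum_i\epsilon_{i-1}=2\sum_i\epsilon_i+(m-3)\epsilon_M\le3M\epsilon_M\le\frac M{2m}.$$
Substituting (9) and (10) into (4), with $d=4m$, gives
$$W\big(R_\eta(\theta)-R_\eta^*\big)\ge(4M-8D)-D-2M-1-\frac Mm\ge M-9D.\tag{11}$$
At a minimizer, $D\ge M/9$. By (1) and (8),
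$$\mathcal E(\hat y)\ge\frac M{18}\ge\frac n{36s\Lambda}\ge10^{-5}\frac{\rho^3n}{\rho+\eta}.\qquad\square$$

Inequality (11) holds for every $\theta$. The lower bound therefore applies, in the limit, to any learner whose hinge risk converges to the minimum.

### 5.2. Projective Trees

The tightest polytope, over which the algorithm of Eisner (1996) optimizes, has the largest order of bias that Cor. 3 allows.

**Proposition 8** *Let $\mathcal Y$ be the set of projective trees, $\rho\le1/4$ and $n\ge9/\rho$. There is a $\rho$-noisy distribution for which every prediction $\hat y$ of every minimizer of $R_{\mathcal P}$ has $\mathcal E(\hat y)\ge\rho n/36$.*

*Proof:* Put $m=\lceil2/\rho\rceil$. The sentence begins with $G=\lfloor n/(4m)\rfloor\ge\rho n/18$ segments of the form
$$h_1,\dots,h_m,\quad v_1,w_1,w_1',\quad\dots,\quad v_m,w_m,w'_m.$$
In $y$, the words $v_i,w_i,w_i'$ attach to the word just before $v_i$. Every other word attaches to its left neighbor.

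The tree $z^i$ modifies $y$ in every segment by attaching $v_i$ to $h_i$, and $w_i,w_i'$ to $v_i$. The tree $z^*$ modifies $z^1$ by attaching $w_i,w_i'$ to $v_i$ for all $i$. All these trees are projective, and the uniform distribution on $z^*,z^2,\dots,z^m$ is $\rho$-noisy.

Let $\theta$ be a minimizer and take the coupling from the last part of Lemma 1. Write $u_{z^*}$ as a convex combination of projective trees, and let $u$ be one with positive weight. Then $u$ uses only arcs in the support of $\mu$, and it maximizes $\langle\theta,\cdot\rangle+\ell(\cdot,z^*)$ over $\mathcal P$.

The arcs $(h_i,v_i)$ of a segment cross pairwise, so their total mass is at most $1$ on $\mathcal P$. It equals $1$ at $\mu$. Hence $u$ contains exactly one such arc $(h_i,v_i)$ in each segment. That arc crosses the arcs of $y$ into $w_i$ and $w_i'$, so $u$ attaches both words to $v_i$.

In each segment, $u$ thus differs from $z^*$ at no more than $2+(2m-2)=2m$ words, while $y$ differs from $z^*$ at $2m+1$. Since $\langle\theta,\hat y\rangle\ge\langle\theta,u\rangle$, the optimality of $u$ gives
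$$\ell(\hat y,z^*)\le\ell(u,z^*)\le\ell(y,z^*)-G.$$
The triangle inequality gives $\ell(\hat y,y)\ge G$, and (1) completes the proof. □

### 5.3. Noise Thresholds

We finally ask how much noise a sentence of a given length can bear before any bias appears.

**Proposition 9** *Let $\mathcal Y$ be the set of all trees.*

*(a) $B_{\mathcal Z}(n,\rho)=0$ if $\rho<1/(2+\sqrt{2n})$, and $B_{\bar{\mathcal Z}}(n,\rho)=0$ if $\rho\le n^{-1/3}/6$.*

*(b) For $n=m^2+m+1$ with $m\ge16$, there is a $(4/\sqrt n)$-noisy distribution for which no minimizer of $R_{\mathcal Z}$ predicts $y$.*

*Proof:* (a) A prediction other than $y$ has excess risk at least $1-2\rho$. For $\mathcal Z$, Prop. 2 and Lemma 4 with $t=1/(2\rho)$ bound the excess risk by $2\rho^2n/(1-2\rho)$, which is smaller. For $\bar{\mathcal Z}$, Prop. 6 bounds it by $1/3$, which is also smaller.

(b) Take the blocks and the trees $z^j$ of Prop. 7 with $M=m$ and $d=1$. In place of $c_{M+1}$ and the later words, use a single word $v$ whose head in $y$ is $0$. Let the shift arc of the first leaf of each block come from $v$. Replace $z^{\rm rev}$ by the tree $z'$ that differs from $y$ only in attaching $v$ to $c_m$. The noise is at most $4/(m+1)<4/\sqrt n$.

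Put $\beta(u)=u(c_m,v)$. A tree in the support of $\mu$ that shifts $c_i$ must shift all of block $i$ and attach $v$ to $0$, since it would otherwise contain a cycle. Every point of a coupling in $\mathcal Z$ with mean $\mu$ therefore satisfies $e_i+\beta\le1$ and puts mass at least $e_i$ on each shift arc of block $i$.

Over the $W=m+1$ points, $e_i$ sums to $3$ and $\beta$ sums to $1$. As in (9),
$$W\Omega_{\mathcal Z}(\mu)\ge2\sum_{i=1}^m\big[1+\beta(u^{j(i)})+\beta(u_{z'})\big]\ge2m+2.$$

For $\nu=\mu+(y-z')/W$, use steps 1–3 of Prop. 7 with $\epsilon=0$, with $z'$ in place of $z^{\rm rev}$, and with no exceptional color $j^*$. Then $F=3$ and $r_i=1$, and $W\Omega_{\mathcal Z}(\nu)\le2m$. At a minimizer, (4) gives $0\ge\langle\theta,y-z'\rangle-1+2$. So $z'$ outscores $y$. □

For large $n$, the distribution in (b) separates the two learners: every minimizer of the exact objective misparses the sentence, and every minimizer of the relaxed objective returns the Bayes tree.

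## 6. Conclusions

We determined the worst-case limiting error of max-margin parsers trained over the carved polytope. It is $\Theta(\rho^3/(\rho+\eta))$ per word. Relaxation starts to reduce it once the fraction of relaxed steps exceeds the noise level, and full relaxation gains a factor of order $\rho$ over exact training.

These are worst-case statements about unrestricted arc scores and the attachment loss. We have not optimized the constants, and the hard sentences are long. The comparison can go the other way when features are restricted, since separable data need not be separable under a relaxation (Kulesza & Pereira, 2007). For the whole-tree loss, dropping the tree constraints from a likelihood can destroy consistency (Corro, 2023).

We leave open the noise level at which the flow relaxation first becomes biased. Props. 7 and 9 place it between the orders $n^{-1/3}$ and $n^{-1/4}$.
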